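# The Optimal Rate of Diffusion Estimation for the Homogenized Equation Depends on the Dimension of the Fast Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the integrated diffusion coefficient of a homogenized equation can be estimated from the slow component of a multiscale diffusion observed on $[0,1]$. The slow variable is scalar. The fast variable is hidden, uniformly elliptic and lives on the $d$-dimensional torus. The coefficients are smooth, periodic and may depend on both variables. If the scale separation $\epsilon$ is known and the sampling step is at most $\epsilon^2/\log\frac1\epsilon$, the minimax $L_2$-error is of order $\epsilon$ for $d=1$, $\epsilon(\log\log\frac1\epsilon)^{1/2}$ for $d=2$, and $\epsilon(\log\frac1\epsilon)^{1/2-1/d}$ for $d\ge3$. We also find the rate for every step up to $\epsilon^2$. When the slow dynamics are of bounded variation and the homogenized coefficient is bounded below, the same upper bound is achieved without knowing $\epsilon$. For bounded variation dynamics driven by an autonomous stationary fast process, the rates are minimax over a class with no bounds on derivatives of the coefficients.

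## 1. Introduction

Many systems in molecular dynamics, climate science and finance are driven by variables that fluctuate much faster than the quantity being recorded. When the ratio $\epsilon^2$ of the two time scales is small, homogenization replaces the system by a closed equation for the slow variable [19]. The coefficients of this equation must then be estimated from data produced by the full system. This is delicate for the diffusion coefficient, because the quadratic variation looks at exactly the short times on which the two models disagree.

In [18], Pavliotis and Stuart restore consistency by subsampling. The step must be tuned to $\epsilon$, and balancing bias and variance leaves an error of order $\epsilon^{2/3}$. Later work replaces subsampling by filtering [1, 6], extends it to non-Gaussian limits [2], or selects the step from the data [11]. When the coefficient is constant, it is a long-run variance estimated over a horizon $T=\epsilon^{-2}$. For exponentially decaying covariances, flat-top lag windows have mean squared error $O(\log T/T)$ [20], which corresponds to an error $\epsilon(\log\frac1\epsilon)^{1/2}$. Estimators that exploit reversibility are studied in [3].

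Building on [16], Manikas and Papavasiliou [14] ask for more: an estimator with error $O(\epsilon)$ that does not use $\epsilon$, for slow dynamics of bounded variation driven by a hidden $d$-dimensional diffusion. They propose the quadratic variation along the local extrema of the path, and their evidence for the rate is numerical. This leaves open whether any estimator can achieve the rate $\epsilon$ over a nonparametric class of systems.

In this paper, we show that the answer depends on $d$. We consider fully coupled systems with smooth periodic coefficients and uniformly elliptic fast dynamics, allowing noise in the slow equation. For known $\epsilon$ and sufficiently frequent observations, the minimax mean squared error is of order

$$\epsilon^2\sum_{k\le\log(1/\epsilon)}k^{-2/d}.$$

Thus the rate $\epsilon$ is attainable exactly when $d=1$, while the lag-window rate can be improved in every dimension. The reason is that cancelling the bias from a hidden mode with relaxation rate $\lambda$ costs a variance $\epsilon^2/\lambda$. About $\log\frac1\epsilon$ modes matter, and Weyl's law gives $\lambda_k\asymp k^{2/d}$. Our estimator is the value of a zero-sum game. It does not estimate the modes and does not require reversibility.

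Several ingredients have precedents. Differences of subsampled quadratic variations come from [22]. The idea that data-driven weights can imitate an unknown filter, because convolutions commute, is due to Juditsky and Nemirovski [8]; see also [15]. Decay of singular values is used for fully observed chains in [13]. The Müntz condition $\sum1/\lambda_k<\infty$ also singles out dimension one in the control of the heat equation [5].

Section 2 introduces the model and the estimator. Section 3 proves the lower bound in a toy example, and Section 4 proves the matching upper bound. Section 5 treats slow dynamics of bounded variation, including the case of unknown $\epsilon$.

## 2. Setting

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We study the system on $\mathbb R\times\mathbb T^d$

$$
\begin{aligned}
dx_t&=\Big(\frac1\epsilon f+f_1\Big)(x_t,y_t)\,dt+\alpha(x_t,y_t)\cdot dV_t,\\
dy_t&=\Big(\frac1{\epsilon^2}g+\frac1\epsilon g_1\Big)(x_t,y_t)\,dt+\frac1\epsilon\beta(x_t,y_t)\,dV_t.
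\end{aligned}\tag{2.1}
$$

Here $V$ is a $(d+1)$-dimensional Brownian motion independent of $(x_0,y_0)$, and the coefficients are $2\pi$-periodic in $x$. The equations of [14] correspond to $\alpha=f_1=g_1=0$, with coefficients independent of $x$.

Let $L^x=g\cdot\nabla_y+\frac12\beta\beta^*:\nabla_y^2$, with semigroup $P^x_t$ and invariant distribution $\rho^x$. A function $G(x,y)$ is *centered* if $\rho^x(G(x,\cdot))=0$ for all $x$. For centered $f$, let $\Phi$ be the centered solution of $-L^x\Phi=f$. The homogenized equation has diffusion coefficient [19]

$$\sigma^2(x)=\rho^x\big(|\alpha|^2+2D\Phi\big),\qquad D\phi=f\phi+(\beta\alpha)\cdot\nabla_y\phi .$$

We observe $x_{t_i}$ at $t_i=i\delta$, $i=0,\dots,n$, where $\delta=1/n\le\epsilon^2$. The value $\delta=0$ stands for observation of the whole path on $[0,1]$. Our target is

$$\theta=\int_0^1\sigma^2(x_t)\,dt,$$

which equals $\sigma^2$ when the coefficient is constant.

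For a function $\psi$ on $\mathbb T$ and an integer window $m\le n/3$, put

$$Q_j(\psi)=\sum_{i=0}^{n-j}\psi(x_{t_i})(x_{t_{i+j}}-x_{t_i})^2,\qquad S_j(\psi)=\frac{Q_{j+m}(\psi)-Q_j(\psi)}m .$$

Each $S_j(1)$ estimates $\theta$, with a bias that depends on $j$. We combine these estimates using weights that may depend on $x$. Their size is measured by the Sobolev norm

$$\|\psi\|_{\mathbb S}^2=\frac1{2\pi}\int_{\mathbb T}(\psi^2+\psi'^2+\psi''^2).$$

**Definition 2.1.** Let $n'=\lfloor n/3\rfloor$. Let $\mathcal W_m$ be the set of families $p=(p_j)_{0\le j<n'}$ of real functions on $\mathbb T$ such that

$$\sum_jp_j\equiv1,\qquad\sum_je^{2j/m}\|p_j\|_{\mathbb S}^2\le\frac{30}m .$$

The *extrapolated quadratic variation* with window $m$ is

$$\hat\theta_m=\inf_{q\in\mathcal W_m}\ \sup_{p\in\mathcal W_m}\ \sum_{i,j}S_{i+j}(p_iq_j).\tag{2.2}$$

The payoff in (2.2) is bilinear and symmetric. If some element of $\mathcal W_m$ cancels the bias, either player can use it to force the payoff close to $\theta$. It is therefore enough to know that such weights exist. When the coefficients do not depend on $x$, constant weights suffice, and (2.2) is a finite-dimensional convex program.

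To describe the rate, write $\ell=\log\frac1\epsilon$, $\Delta=\delta/\epsilon^2$, and

$$H=H(\epsilon,\delta)=\omega_d(\ell)+\Delta^{\frac2{d+2}}\ell^{\frac d{d+2}},\qquad\omega_d(u)=\sum_{1\le k\le u}k^{-2/d}.\tag{2.3}$$

If $\Delta\le1/\ell$, then $H\asymp\omega_d(\ell)$. This is of order $1$, $\log\ell$ and $\ell^{1-2/d}$ for $d=1$, $d=2$ and $d\ge3$, respectively.

Both bounds use the spectral cutoff $\Lambda$ defined by $\max\{\Lambda^{d/2},\Delta\Lambda^{1+d/2}\}=\ell$. It satisfies $\ell^{2/(d+2)}\le\Lambda\le\ell^{2/d}$ and

$$\ell/\Lambda=\max\{\Lambda^{d/2-1},\Delta\Lambda^{d/2}\}=\max\{\ell^{1-2/d},\Delta^{\frac2{d+2}}\ell^{\frac d{d+2}}\}.$$

Consequently,

$$H\asymp\omega_d(\Lambda^{d/2})+\Delta\Lambda^{d/2},\qquad\ell/\Lambda\le CH.\tag{2.4}$$

In the proofs we use the fast time scale:

$$\xi_t=x_{\epsilon^2t},\qquad X_t=(\xi_t-\xi_0)/\epsilon,\qquad Y_t=y_{\epsilon^2t}.$$

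The horizon becomes $T=\epsilon^{-2}$ and the step becomes $\Delta$. Throughout, $\epsilon$ is sufficiently small. The threshold for $\epsilon$ and the constants $c,C>0$ depend only on $d$ and on the parameters $N,K$ introduced below.

## 3. A toy example

The dependence on the dimension is already present when the fast variable is a Brownian motion. Consider

$$dx_t=\alpha\Big(\frac1\epsilon h(y_t)\,dt+dW_t\Big),\qquad dy^i_t=\frac{\sqrt{2a_i}}\epsilon\,dV^i_t,\tag{3.1}$$

where $W,V^1,\dots,V^d$ are independent, $x_0=0$, $y_0$ is uniform, $\alpha\in(0,1]$ and $a\in[1,2]^d$. We take

$$h(y)=\sum_{k\in\mathcal I}\sqrt{2w_k}\cos(k\cdot y),\qquad\eta=\sum_{k\in\mathcal I}\sqrt{2w_k},$$

where $w_k\ge0$ and $\mathcal I$ is a finite set of vectors with odd positive entries.

The fast generator is $L_0=\sum a_i\partial_i^2$. The process $h(Y)$ has covariance $\kappa(t)=\sum w_ke^{-\lambda_k|t|}$, where $\lambda_k=\sum a_ik_i^2\ge1$. On the fast scale,

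$$X=\alpha Z,\qquad Z_t=\int_0^th(Y_s)\,ds+W_t,\qquad\sigma^2=\alpha^2\Big(1+2\int_0^\infty\kappa\Big).$$

**Theorem 3.1.** *Fix $d,N\ge1$ and let $0\le\delta\le\epsilon^2$. There are two systems (3.1) with the same $a$, each with $\eta\le\epsilon^{2/5}$ and $\|h\|_{C^N}\le1$, such that:*

1. *their homogenized coefficients differ by at least $c\epsilon\sqrt H$;*
2. *the laws of their observations are within total variation distance $1/2$.*

*If $\delta=0$, both have $\alpha=1$.*

By Le Cam's two-point bound, every estimator has $L_2$-error at least $c\epsilon\sqrt H$ in one of these two systems.

We first show that the observations are nearly Gaussian. We use the standard fact that two centered Gaussian laws with covariances at least $I/2$ are within total variation distance $C$ times the Hilbert–Schmidt distance of the covariances. For $\Delta>0$, put $z_k=e^{-\Delta\lambda_k}$ and

$$\Gamma_j=\frac1\Delta\int_0^\Delta\int_{j\Delta}^{(j+1)\Delta}\kappa(t-s)\,dt\,ds.$$

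Then

$$\Gamma_j=\sum_kw_k\frac{(1-z_k)^2}{\Delta\lambda_k^2}\,z_k^{j-1},\qquad j\ge1.\tag{3.2}$$

Let $\Gamma$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\Gamma_{|i-j|}$.

**Lemma 3.2.** *Let $\eta\le\epsilon^{2/5}$ and $\alpha^2=1/(1+\Gamma_0)$. Then $\sigma^2=1+2\sum_{j\ge1}\Gamma_j+O(\eta^4)$. The total variation distance between the law of $\Delta^{-1/2}(X_{i\Delta}-X_{(i-1)\Delta})_{i\le n}$ and $\mathcal N(0,I+\Gamma)$ tends to zero with $\epsilon$, uniformly in $n$, $a$ and $h$.*

*Proof.* The first claim follows from $\Gamma_0+2\sum_{j\ge1}\Gamma_j=2\int_0^\infty\kappa\le\eta^2$.

Let $\pi_t$ be the conditional law of $Y_t$ given $(Z_s)_{s\le t}$, and let $d\tilde W=dZ-\pi_t(h)\,dt$ define the innovation Brownian motion. For a centered trigonometric polynomial $\phi$, the filtering equation [12, Chapter 8] gives

$$\pi_t(\phi)=\int_0^t\big[\pi_s(hP_{t-s}\phi)-\pi_s(h)\pi_s(P_{t-s}\phi)\big]\,d\tilde W_s.\tag{3.3}$$

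Let $\|\phi\|_A$ be the sum of the moduli of the Fourier coefficients. This norm is submultiplicative and dominates the supremum norm. Also $\|h\|_A=\eta$ and $\|P_t\phi\|_A\le e^{-t}\|\phi\|_A$. By Itô's isometry,

$$\|\pi_t(\phi)\|_{L_2}\le2\eta\|\phi\|_A.$$

Now take $\phi=h$ in (3.3), and apply this bound to $P_{t-s}h$ and to the centered function $hP_{t-s}h-\kappa(t-s)$. The integrand equals $\kappa(t-s)$ up to an error of $L_2$-norm at most $4\eta^3e^{-(t-s)}$. Since $|\pi_s(h)|\le\eta$, we obtain

$$\Big\|\pi_t(h)-\int_0^t\kappa(t-s)\,dZ_s\Big\|_{L_2}\le C\eta^3.$$

Let $\mathbb Q$ be the law of the Gaussian process solving $dZ_t=\big(\int_0^t\kappa(t-s)dZ_s\big)dt+dW_t$. By Girsanov's theorem, the relative entropy of the law of $Z$ with respect to $\mathbb Q$ is at most $C\eta^6T\le C\epsilon^{2/5}$. By Pinsker's inequality, we may work under $\mathbb Q$.

Let $\mathcal K$ be the operator on $L_2[0,T]$ with kernel $\kappa(t-s)\mathbf 1_{s<t}$. Then $\|\mathcal K\|\le\eta^2$ and $\|\mathcal K\|_{HS}\le\eta^2\sqrt T$. Under $\mathbb Q$, the covariance operator of $dZ$ is

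$$(I-\mathcal K)^{-1}(I-\mathcal K^*)^{-1}=I+\mathcal K+\mathcal K^*+\mathcal R,\qquad\|\mathcal R\|_{HS}\le C\eta^4\sqrt T.$$

Compressing $I+\mathcal K+\mathcal K^*$ to the step functions of the grid gives $(1+\Gamma_0)I+\Gamma$. After multiplication by $\alpha^2$, the covariance of the normalized increments is therefore $I+\Gamma$, up to a Hilbert–Schmidt error $C\eta^4\sqrt T\le C\epsilon^{3/5}$. ∎

We also need many eigenvalues that are well separated on average. Let $\mathcal I_R=\{1,3,\dots,2R-1\}^d$.

**Lemma 3.3.** *For every $R\ge1$ there are $a\in[1,2]^d$ and $\mathcal I\subset\mathcal I_R$ such that*

$$\sum_{k\in\mathcal I}(\Delta+|k|^{-2})\ge c\big(\Delta R^d+\omega_d(R^d)\big),\qquad\max_{k\in\mathcal I}\prod_{j\in\mathcal I\setminus\{k\}}\frac{\lambda_j+\lambda_k}{|\lambda_j-\lambda_k|}\le e^{CR^d}.$$

*Proof.* Choose $a$ uniformly at random. For $j\ne k$, pick $i$ with $|j_i-k_i|=|j-k|_\infty$. Given the other coordinates of $a$, the difference $\lambda_j-\lambda_k$ is uniform on an interval of length $|j_i^2-k_i^2|\ge|j-k|_\infty^2$. Since $\lambda_k\le8dR^2$,

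$$\mathbb E\sum_{j\in\mathcal I_R\setminus\{k\}}\log\frac{\lambda_j+\lambda_k}{|\lambda_j-\lambda_k|}\le C\sum_{u=1}^{2R}u^{d-1}\log\frac{CR^2}{u^2}\le C'R^d.$$

All terms on the left are nonnegative. Let $\mathcal I$ contain those $k$ for which the random sum is at most $2C'R^d$. Each $k$ belongs to $\mathcal I$ with probability at least $1/2$. Hence, for some $a$, the set $\mathcal I$ carries at least half of $\sum_{k\in\mathcal I_R}(\Delta+|k|^{-2})$. ∎

*Proof of Theorem 3.1.* Suppose first that $\delta>0$. Apply Lemma 3.3 with $R=\lfloor c_1\sqrt\Lambda\rfloor$, for a small constant $c_1$. Consider the Blaschke product $B(z)=\prod_{k\in\mathcal I}(z-z_k)/(1-z_kz)$. Partial fractions give

$$G(z):=\frac{1-B(z)}{1-z}=\sum_{j\ge0}G_jz^j=\sum_{k\in\mathcal I}\frac{b_k}{1-z_kz},\qquad b_k=(1+z_k)\prod_{j\ne k}\frac{1-z_jz_k}{z_k-z_j}.$$

Since $G(z_k)=1/(1-z_k)$, we have $\sum_jG_j^2=\sum_kb_kG(z_k)=G(1)$. Thus

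$$\sum_jG_j^2=\sum_jG_j=B'(1)=\sum_k\frac{1+z_k}{1-z_k}=:A.$$

By Lemma 3.3 and (2.4), $\Delta A\ge\sum_k\max\{\Delta,2/\lambda_k\}\ge cH$.

For a small constant $c_2$, let $w_k$ and $w'_k$ be the positive and negative parts of

$$\frac{c_2}{\sqrt{nA}}\frac{\Delta\lambda_k^2}{(1-z_k)^2}\,b_k=\frac{c_2\epsilon}{\sqrt{\Delta A}}\Big(\frac{\Delta\lambda_k}{1-z_k}\Big)^2b_k.$$

These define the two systems, with $\alpha,\alpha'$ chosen as in Lemma 3.2.

To bound their amplitudes, note that $1-z_jz_k\le\Delta(\lambda_j+\lambda_k)$ and $|z_j-z_k|\ge e^{-8d\Delta R^2}\Delta|\lambda_j-\lambda_k|$. Hence

$$\eta,\eta'\le C\sqrt\epsilon\,\exp\{C(R^d+\Delta R^{d+2})\},$$

where the constant in the exponent does not depend on $c_1$. As $R^d+\Delta R^{d+2}\le2c_1^d\ell$, a small $c_1$ gives $\eta,\eta'\le\epsilon^{2/5}$. The $C^N$ norms are at most $(2R)^N\epsilon^{2/5}\le1$.

By (3.2), $\Gamma_j-\Gamma'_j=c_2(nA)^{-1/2}G_{j-1}$ for $j\ge1$. Therefore

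$$\|\Gamma-\Gamma'\|_{HS}^2\le2c_2^2,\qquad\sigma^2-\sigma'^2=2c_2\epsilon\sqrt{\Delta A}+O(\epsilon^{8/5}).$$

Both claims follow from Lemma 3.2 if $c_2$ is small.

For $\delta=0$, fix $\epsilon$ and let $n\to\infty$ through powers of two. Then $R$ is eventually constant, $\alpha,\alpha'\to1$, and $(a,w,w')$ converges along a subsequence. The first claim passes to the limit. Total variation is lower semicontinuous under weak convergence, so the second claim holds in the limit on every dyadic grid. These grids generate the $\sigma$-field of the path, so it holds for the whole path. ∎

The obstruction does not require noise in the slow equation. It also appears when the Ornstein–Uhlenbeck example of [14] receives a weak hidden forcing.

**Corollary 3.4.** *Let $y$ be as in (3.1), and consider*

$$dx_t=\frac1\epsilon u_t\,dt,\qquad du_t=\frac1{\epsilon^2}\big(h(y_t)-u_t\big)dt+\frac1\epsilon dW_t,$$

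*with $(u,y)$ stationary. Every estimator of $\sigma^2$ based on the path of $x$ has worst-case $L_2$-error at least $c\epsilon\sqrt{\omega_d(\ell)}$ over $a\in[1,2]^d$ and centered $h$ with $\|h\|_{C^N}\le1$.*

*Proof.* On the fast scale $X_t=Z_t+u_0-u_t$, so $X$ and $Z$ have the same homogenized coefficient. The path of $X$ is a fixed function of $(u_0,Z)$. Moreover, $u_0$ is the sum of an $\mathcal N(0,1/2)$ variable independent of $(Y,Z)$ and a function of $Y$ bounded by $\eta$. Removing the latter changes the law of $(u_0,Z)$ by at most $\eta$ in total variation. Now apply Theorem 3.1 with $\delta=0$. ∎

## 4. Main Result

We return to (2.1) and show that the toy example is a hardest case.

**Assumption 4.1.** The system (2.1) belongs to the class $\mathcal M(d,N,K)$ if:

1. Its coefficients are smooth on $\mathbb T\times\mathbb T^d$, and their entries have all derivatives of orders $0,\dots,N$ bounded by $K$.
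2. The fast noise is elliptic: $\beta\beta^*\ge K^{-1}I$.
3. The function $f$ is centered.

The initial distribution is arbitrary.

**Theorem 4.2.** *For every $d\ge1$ there is $N_0(d)$ such that the following holds for $N\ge N_0(d)$ and $K\ge3$. For all sufficiently small $\epsilon$ and all $0\le\delta\le\epsilon^2$,*

$$c\,\epsilon\sqrt{H(\epsilon,\delta)}\ \le\ \inf_{\hat\theta}\ \sup_{\mathcal M(d,N,K)}\|\hat\theta-\theta\|_{L_2}\ \le\ C\epsilon\sqrt{H(\epsilon,\delta)}.\tag{4.1}$$

*The infimum is over all estimators, which may depend on $\epsilon$ and on the class. Moreover, there is $C_0$ such that, for $\delta>0$,*

$$\|\hat\theta_m-\theta\|_{L_4}\le C\sqrt{m/n}\qquad\text{whenever}\quad C_0H/\Delta\le m\le n/C_0.\tag{4.2}$$

In particular, in this sampling range the minimax error is $O(\epsilon)$ if and only if $d=1$ and $\delta=O\big(\epsilon^2(\log\frac1\epsilon)^{-1/2}\big)$.

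We use the following standard facts about smooth families of elliptic diffusions; see [17, 19]. The density of $\rho^x$ is bounded below and has bounded derivatives in $(x,y)$. For every $k$ there is $k'$ such that, for centered $G$,

$$\|P_tG\|_{C^k(\mathbb T\times\mathbb T^d)}\le Ce^{-ct}\|G\|_{C^{k'}(\mathbb T\times\mathbb T^d)}.\tag{4.3}$$

The constants depend on the ellipticity and on finitely many derivatives of the coefficients. We need only finitely many values of $k$, and this determines $N_0(d)$.

We first prove three lemmas. Norms, traces and singular values $\mathsf s_1\ge\mathsf s_2\ge\dots$ of $P^x_t$ refer to its action on the mean-zero subspace of $L_2(\rho^x)$.

**Lemma 4.3.** *There is $\gamma>0$ such that, for all $t>0$, $k\ge1$ and $b=0,1,2$,*

$$\mathsf s_k(P^x_t)\le e^{-\gamma tk^{2/d}},\qquad|\partial_x^b\operatorname{tr}P^x_t|\le Ct^{-d/2}e^{-\gamma t}.$$

*Proof.* Suppose that $\operatorname{Re}\langle-A\phi,\phi\rangle$ dominates a symmetric form with eigenvalues $\nu_1\le\nu_2\le\dots$. The logarithmic derivative of a $k$-dimensional volume transported by $e^{tA}$ is the real part of the trace of $A$ compressed to its span [21, Chapter V]. Hence

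$$\mathsf s_k(e^{tA})^k\le\prod_{i\le k}\mathsf s_i(e^{tA})\le\exp\Big(-t\sum_{i\le k}\nu_i\Big).\tag{4.4}$$

For $A=L^x$ the form is $\frac12\rho^x(|\beta^*\nabla\phi|^2)$. The min–max principle and comparison with the flat torus give $\nu_i\ge ci^{2/d}$. This proves the first bound and, after summation, the case $b=0$.

For the derivatives, we work in $L_2(dy)$. Every operator $A$ whose complex coefficients are sufficiently close in $C^1$ to those of $L^x$ satisfies

$$\operatorname{Re}\langle-A\phi,\phi\rangle\ge c\|\nabla\phi\|^2-C\|\phi\|^2.$$

By (4.4), $e^{tA}$ has trace norm at most $Ct^{-d/2}$ for $t\le2$. It depends holomorphically on the coefficients [9, Chapters VII and IX]. Cauchy's estimates and the chain rule therefore give the same trace norm bound for $\partial_x^be^{tL^x}$.

For $t>2$, let $k=\lfloor t\rfloor$ and $\Pi^x\phi=\rho^x(\phi)$. Differentiate

$$e^{tL^x}-\Pi^x=(e^{tL^x/k}-\Pi^x)^k$$

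by Leibniz's rule. There are at most $k^2$ terms. In each, the differentiated factors have bounded trace norm. The remaining factors form at most three runs, whose norms have product at most $Ce^{-ct}$. Decreasing $\gamma$ completes the proof. ∎

The next lemma constructs weights that cancel the bias. We use a Fredholm determinant because individual eigenvalues may collide as $x$ varies, and $L^x$ need not be diagonalizable.

**Lemma 4.4.** *If $C_0$ is large and $C_0H/\Delta\le m\le n/C_0$, there is $p^*\in\mathcal W_m$ such that*

$$\sup_x\Big\|\sum_jp_j^*(x)P^x_{j\Delta}\Big\|\le C\sqrt{m/n}.$$

*Proof.* Put $\tau=m\Delta$. Since $m/n=\tau\epsilon^2$, we have $\epsilon\le\sqrt{m/n}$. Let

$$m_0=\lceil1/(\Lambda\Delta)\rceil,\qquad s=m_0\Delta,\qquad k_0=\lceil C_1\Lambda^{d/2}+\ell/(\Lambda s)\rceil,$$

where $C_1$ is chosen below, before $C_0$. Then $1/\Lambda\le s\le1/\Lambda+\Delta$, so $k_0s\le CH$ by (2.4). Suppressing $x$, define

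$$B(w)=w^{k_0}\frac{\det(I-w^{-1}P_s)}{\det(I-wP_s)}=\sum_{j\in\mathbb Z}B_jw^j,\qquad0<|w|<e^{\gamma s}.$$

The coefficients $B_j$ are real and $B(1)=1$.

*Step 1: cancellation.* For a trace class operator $A$, both $\det(I-zA)$ and $\det(I-zA)(I-zA)^{-1}$ are entire in $z$. Both are bounded in norm by $\prod_i(1+|z|\mathsf s_i(A))$ [7, Theorem V.5.1]. Splitting at $\gamma i^{2/d}=2\Lambda$, Lemma 4.3 gives

$$\sum_i\log\big(1+e^{\Lambda s}\mathsf s_i(P_s)\big)\le C\Lambda^{d/2}\Lambda s+\sum_ie^{-\gamma si^{2/d}/2}\le C\Lambda^{d/2}\Lambda s.$$

For $|w|\le1/e$, we also have $|\log\det(I-wP_s)|\le\sum_i\mathsf s_i(P_s)\le C\Lambda^{d/2}$. Thus, for $C_1$ large,

$$|B(w)|\le\epsilon,\qquad\|wB(w)(w-P_s)^{-1}\|\le\epsilon\qquad\text{on }|w|=e^{-\Lambda s}.$$

Now

$$\sum_{j\ge0}B_jP_s^j=\frac1{2\pi\mathrm i}\oint_{|w|=1}B(w)(w-P_s)^{-1}\,dw,$$

and the integrand is holomorphic for $0<|w|\le1$. Moving the contour to $|w|=e^{-\Lambda s}\le1/e$, and using Cauchy's estimates there, we get

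$$\Big\|\sum_{j\ge0}B_jP_s^j\Big\|\le\epsilon,\qquad\sum_{j<0}|B_j|\le\epsilon.\tag{4.5}$$

*Step 2: size and smoothness.* For $e^{-\gamma s}<|w|<e^{\gamma s}$, expanding the logarithms of the determinants gives

$$B(w)=w^{k_0}e^{\Theta(w)},\qquad\Theta(w)=\sum_{i\ge1}\frac{\operatorname{tr}P_{is}}i\,(w^i-w^{-i}).$$

We may assume $1/\tau\le\gamma/2$. By Lemma 4.3 and (2.4), for $b\le2$,

$$s\sum_{i\ge1}|\partial_x^b\operatorname{tr}P_{is}|\,e^{is/\tau}\le Cs\sum_{i\ge1}(is)^{-d/2}e^{-\gamma is/2}\le C\omega_d(\Lambda^{d/2})\le CH.\tag{4.6}$$

This sum is where the cases $d=1$, $d=2$ and $d\ge3$ separate.

Let $|z|=e^{1/m}$ and $w=z^{m_0}$, so that $|w|=e^{s/\tau}$. Then

$$|\operatorname{Re}(w^i-w^{-i})|\le\frac{2is}\tau e^{is/\tau},\qquad|w^i-w^{-i}|\le\frac{2is}\tau e^{is/\tau}\,m|z-1|.$$

Since $\tau\ge C_0H$, (4.6) implies

$$\log|B(z^{m_0})|\le\frac C{C_0},\qquad|\partial_x^b\Theta(z^{m_0})|\le\frac C{C_0}\,m|z-1|.\tag{4.7}$$

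To absorb the factor $m|z-1|$, put $m_1=\lceil m/3\rceil$, $\chi(z)=m_1^{-1}\sum_{0\le j<m_1}z^j$, and

$$F(z)=B(z^{m_0})\chi(z)^3=\sum_{j\in\mathbb Z}F_jz^j.$$

The polynomial $\chi^3$ has degree less than $m$. Its coefficients lie in $[0,3/m]$ and sum to one. On $|z|=e^{1/m}$, both $|\chi|$ and $m|z-1||\chi|$ are bounded. Hence (4.7) gives $|\partial_x^bF|\le(C/C_0)|\chi|$ for $b=1,2$. By Parseval's identity on this circle,

$$\sum_je^{2j/m}F_j^2\le\frac{3e^2}m\,e^{C/C_0},\qquad\sum_je^{2j/m}(\partial_x^bF_j)^2\le\frac C{C_0^2m}\quad(b=1,2).\tag{4.8}$$

*Step 3: truncation.* By (4.5),

$$\Big\|\sum_{j\ge0}F_jP_{j\Delta}\Big\|\le2\epsilon,\qquad\Big|\sum_{j\ge0}F_j-1\Big|\le\epsilon.$$

By (4.8) and Cauchy–Schwarz, $\sum_{j\ge n'}|F_j|\le Ce^{-n'/m}\le Cm/n$. Thus $\Sigma=\sum_{0\le j<n'}F_j$ equals $1+O(\sqrt{m/n})$. Its first two derivatives in $x$ are $O(1/C_0)$, again by (4.8).

Set $p_j^*=F_j/\Sigma$. The required operator bound follows. Since $3e^2<30$, we have $p^*\in\mathcal W_m$ for $C_0$ large. ∎

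Finally, we compare the data with the system in which $x$ is frozen. Write $\mu(\psi)=n^{-1}\sum_{0\le i<n}\psi(x_{t_i})$.

**Lemma 4.5.** *There are centered functions $\varphi_1,\varphi_2$, bounded by $C$, such that*

$$M_t(x)=t\sigma^2(x)+\langle\varphi_1,(P^x_t-I)\varphi_2\rangle_{\rho^x}$$

*has the following property. If $1/\Delta\le m\le n$, $0\le j\le n$, $l=j+m$ and $\psi(x)=e^{\mathrm i\nu x}$ with $\nu\in\mathbb Z$, then*

$$\big\|Q_j(\psi)-\Delta^{-1}\mu(\psi M_{j\Delta})\big\|_{L_4}\le C(1+|\nu|)\,l\sqrt{l/n}.$$

*Proof.* The generator of $(X,\xi,Y)$ is

$$L^x+D\partial_X+\tfrac12|\alpha|^2\partial_X^2+\epsilon\mathcal G,$$

where $\mathcal G$ is a second order operator with bounded coefficients, and its coefficient of $\partial_x^2$ is $O(\epsilon)$. Thus $X+\Phi(\xi,Y)$ has drift $O(\epsilon)$ and bounded diffusion coefficient. From any initial point,

$$\|X_t\|_{L_8}\le C\sqrt{1+t},\qquad t\le T.\tag{4.9}$$

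Define

$$u_1(t)=\Phi-P_t\Phi,\qquad u_2(t)=\int_0^tP_{t-s}\big(|\alpha|^2+2Du_1(s)-\sigma^2\big)\,ds.$$

The source in $u_2$ is a fixed centered function plus the exponentially small term $-2DP_s\Phi$. By (4.3), $u_1$ and $u_2$ are bounded uniformly in $t$, together with the derivatives used below. Moreover,

$$\rho^x(u_2(t))=2\rho^x\big(D(P_t-I)\varphi_2\big),\qquad\varphi_2=\int_0^\infty P_s\Phi\,ds.$$

Take $\varphi_1=2D^*1$, with the adjoint in $L_2(\rho^x)$. Then $M_t=t\sigma^2+\rho^x(u_2(t))$.

By Itô's formula, the process $X_s^2+2X_su_1(t-s,\xi_s,Y_s)+u_2(t-s,\xi_s,Y_s)$ has drift

$$\sigma^2(\xi_s)+O\big(\epsilon(1+|X_s|)\big)=\sigma^2(\xi_0)+O\big(\epsilon(1+|X_s|)\big).$$

With the centered function $G=u_2(t)-\rho^x(u_2(t))$, it follows from (4.9) that

$$\mathbb E[X_t^2\mid\xi_0,Y_0]=M_t(\xi_0)+G(\xi_0,Y_0)+O\big(\epsilon(1+t)^{3/2}\big).\tag{4.10}$$

The case $j=0$ of the lemma is trivial. Otherwise, let $t=j\Delta$ and $t'=l\Delta\ge1$, so that $\epsilon^2t'=l/n\le2$. We must approximate

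$$\Delta Q_j(\psi)=\frac1n\sum_{i=0}^{n-j}\psi(\xi_{i\Delta})(X_{i\Delta+t}-X_{i\Delta})^2$$

by $\mu(\psi M_t)$, to within $C(1+|\nu|)t'\sqrt{l/n}$.

Replace each square by its conditional expectation at time $i\Delta$. Along each residue class of $i$ modulo $l$, the errors are martingale differences with $L_4$-norm at most $Ct'$. By Burkholder's inequality, the total error is at most $Ct'\sqrt{l/n}$. The remainder in (4.10) satisfies the same bound. So do the $j-1$ terms of $\mu(\psi M_t)$ that are absent from the sum.

It remains to bound $n^{-1}\sum_i(\psi G)(\xi_{i\Delta},Y_{i\Delta})$. This average is bounded, so we may assume $\epsilon|\nu|\le1$. Put $\Psi=\sum_{k\ge0}P_{kt'}G$, so that $G=\Psi-P_{t'}\Psi$. Itô's formula for $\psi P_{t'-s}\Psi$, together with (4.3), gives

$$\mathbb E\big[(\psi\Psi)(\xi_{u+t'},Y_{u+t'})\mid\mathcal F_u\big]=(\psi P_{t'}\Psi)(\xi_u,Y_u)+O\big(\epsilon(1+|\nu|)\big).$$

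Along each residue class, $\psi G$ is therefore the sum of a telescoping term, a bounded martingale difference and this remainder. Its average has $L_4$-norm at most $C\big(\sqrt{l/n}+\epsilon(1+|\nu|)\big)$, as required. ∎

*Proof of Theorem 4.2.* The systems of Theorem 3.1 belong to $\mathcal M(d,N,K)$, which proves the lower bound.

For (4.2), let $\tau=m\Delta$ and write

$$S_j(\psi)=\mu\big(\psi(\sigma^2+r_j)\big)+e_j(\psi),\qquad r_j(x)=\frac1\tau\langle\varphi_1,P^x_{j\Delta}(P^x_\tau-I)\varphi_2\rangle_{\rho^x}.$$

The norm of $e_j$ in the dual of $\mathbb S$ is given by

$$\|e_j\|_*^2=\sum_{\nu\in\mathbb Z}\frac{|e_j(e^{\mathrm i\nu\cdot})|^2}{1+\nu^2+\nu^4}.$$

By Lemma 4.5 and Minkowski's inequality, $\|e_j\|_*$ has $L_4$-norm at most $C(1+j/m)^{3/2}\sqrt{m/n}$.

Let $p,q\in\mathcal W_m$. Since both sum to one,

$$\sum_{i,j}S_{i+j}(p_iq_j)=\mu(\sigma^2)+\mu\Big(\sum_{i,j}p_iq_jr_{i+j}\Big)+\sum_{i,j}e_{i+j}(p_iq_j).\tag{4.11}$$

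We have $\|p_iq_j\|_{\mathbb S}\le C\|p_i\|_{\mathbb S}\|q_j\|_{\mathbb S}$. By Cauchy–Schwarz, the last term of (4.11) is bounded, simultaneously for all $p$ and $q$, by

$$\mathcal E=\frac Cm\Big(\sum_{i,j<n'}e^{-2(i+j)/m}\|e_{i+j}\|_*^2\Big)^{1/2},\qquad\|\mathcal E\|_{L_4}\le C\sqrt{m/n}.$$

The middle term of (4.11) contains the product of the commuting operators $\sum p_iP_{i\Delta}$ and $\sum q_jP_{j\Delta}$. Every $q\in\mathcal W_m$ has $\sum_j\|q_j\|_\infty\le C$. By Lemma 4.4, the middle term is thus at most $C\sqrt{m/n}$ in modulus if either $p=p^*$ or $q=p^*$.

In (2.2), choosing $q=p^*$ bounds $\hat\theta_m$ from above, and choosing $p=p^*$ bounds it from below. Hence

$$|\hat\theta_m-\mu(\sigma^2)|\le\mathcal E+C\sqrt{m/n}.$$

Finally, $\|\mu(\sigma^2)-\theta\|_{L_4}\le C\epsilon$ by (4.9). This proves (4.2).

Taking $m=\lceil C_0H/\Delta\rceil$ gives the upper bound in (4.1). If $\delta=0$, first sample the path with a step at most $\epsilon^2/\ell$. ∎

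## 5. Slow Dynamics of Bounded Variation

We now take $\alpha=0$, as in [14]. The quadratic variation $Q_1(1)$ then vanishes as $n\to\infty$, and the speed at which it does so reveals the order of $\epsilon$. We combine this observation with a version of Lepski's method [10].

Put $\hat T=nQ_1(1)$ and $\hat\epsilon=\min\{\hat T^{-1/2},1/3\}$. Let $\hat m$ be the least element of $\{1,2,4,\dots\}$ that is at least $n\hat\epsilon^2H(\hat\epsilon,\delta)$. Set $v_j=4^j\sqrt{\hat m/n}$.

If $v_0>1/2$, let $\hat\theta=0$. Otherwise, let $\bar\jmath$ be the largest $j$ with $v_j\le1/2$, and start from $\tilde\theta_{\bar\jmath}=\hat\theta_{2^{\bar\jmath}\hat m}$. For $j=\bar\jmath-1,\dots,0$, let $\tilde\theta_j$ be the point nearest to $\hat\theta_{2^j\hat m}$ in

$$[\tilde\theta_{j+1}-v_{j+1},\ \tilde\theta_{j+1}+v_{j+1}].$$

Finally, let $\hat\theta$ be the point of $[0,\hat T^{1/2}]$ nearest to $\tilde\theta_0$. This estimator uses only the observations and $d$.

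**Theorem 5.1.** *Under the assumptions of Theorem 4.2, suppose also that $\alpha=0$, $\inf_x\sigma^2(x)\ge1/K$ and $0<\delta\le\epsilon^2$. Then*

$$\|\hat\theta-\theta\|_{L_2}\le C\epsilon\sqrt{H(\epsilon,\delta)}.$$

*In particular, the error is $O(\epsilon)$ if $d=1$ and $\delta\le\epsilon^2(\log\frac1\epsilon)^{-1/2}$.*

*Proof.* The slow velocity is bounded by $C/\epsilon$, so $\hat T\le C\epsilon^{-2}$.

For a lower bound, let $j=\lceil t_*/\Delta\rceil$, with the constant $t_*\ge1$ so large that $M_{j\Delta}\ge j\Delta/(2K)$. Lemma 4.5 with $m=j$ gives $Q_j(1)\ge j/(4K)$ outside an event of probability $C\epsilon^4$. Since $Q_j(1)\le j^2Q_1(1)$, we then have $\hat T\ge c\epsilon^{-2}$. The exceptional event contributes at most $C\epsilon^2$ to the mean squared error, because $|\hat\theta-\theta|\le C/\epsilon$.

On the remaining event, $\hat m\asymp H/\Delta$, and the final projection does not increase the error. There are boundedly many such powers of two. It therefore suffices to bound the error of $\tilde\theta_0$ for each deterministic value of $\hat m$.

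There is $j_*\le C$ such that (4.2) applies to $m=2^j\hat m$ for all $j_*\le j\le\bar\jmath$. Indeed, $2^{\bar\jmath}\hat m/n\le v_0^{3/2}\to0$ and $\bar\jmath\to\infty$. Put $U_j=|\hat\theta_{2^j\hat m}-\theta|$. By construction,

$$|\tilde\theta_j-\theta|\le\max\{U_j,\ |\tilde\theta_{j+1}-\theta|-v_{j+1}\},\qquad|\tilde\theta_j-\tilde\theta_{j+1}|\le v_{j+1}.$$

Hence

$$|\tilde\theta_0-\theta|\le Cv_0+U_{j_*}+\sum_{j_*<j\le\bar\jmath}(U_j-v_j)_+.$$

By (4.2), $\|(U_j-v_j)_+\|_{L_2}\le\|U_j\|_{L_4}^2/v_j\le C2^{-j}v_0$. Summing gives the bound $Cv_0\le C\epsilon\sqrt H$. ∎

For the equations of [14] on the torus, we can dispense with bounds on derivatives and obtain matching bounds again.

**Assumption 5.2.** The system belongs to the class $\mathcal B(d,K)$ if:

1. $\alpha=f_1=g_1=0$, the coefficients $f,g,\beta$ are smooth functions of $y$ alone, and $f$ is centered.
2. The fast process is stationary and $\beta\beta^*\ge K^{-1}I$. Its invariant density with respect to the uniform distribution lies in $[K^{-1},K]$.
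3. $\|x_t-x_0\|_{L_4}\le K\epsilon$ for $t\le\epsilon^2$.

The last condition holds, for example, when $\|f\|_{L_4(\rho)}\le K$.

**Theorem 5.3.** *For $K\ge3$ and $0\le\delta\le\epsilon^2$, the bounds (4.1) hold with $\mathcal B(d,K)$ in place of $\mathcal M(d,N,K)$. The lower bound holds already for reversible fast dynamics.*

*Proof.* For the upper bound, we use (2.2) with constant weights. Lemma 4.4 then needs only the singular value bound in Lemma 4.3, which follows from condition 2.

We replace Lemma 4.5 by a direct argument. By interpolation, $P_t$ decays exponentially on centered functions in $L_4(\rho)$. Condition 3 therefore bounds the $L_4$-norm of

$$\Phi=\sum_{k\ge0}P_k\,\mathbb E[X_1\mid Y_0=\cdot\,],$$

and likewise that of its time-reversed analogue $\Phi^*$. Burkholder's inequality for the martingale $X+\Phi(Y)$ gives $\|X_t\|_{L_4}\le C\sqrt{1+t}$. Integrating the covariance of $f(Y)$ twice gives

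$$M_t:=\mathbb EX_t^2=t\sigma^2+2\langle\Phi^*,(P_t-I)\Phi\rangle_\rho.$$

Functionals of the path separated by time $t$ have correlation at most $e^{-\gamma t}$. Thus $\operatorname{Var}Q_j(1)\le Cl^3/n$, and $|\mathbb EQ_j(1)-\Delta^{-1}M_{j\Delta}|\le Cl^2/n$. This is Lemma 4.5 in $L_2$ for $\psi=1$, and the proof of Theorem 4.2 applies.

For the lower bound, fix $\epsilon$, $\delta$ and either system from Theorem 3.1. We approximate its process $Z$ by bounded variation dynamics. The scalar factor $\alpha\le1$ of (3.1) can be restored afterwards by multiplying $f$ by it. For odd $J\to\infty$, put

$$\varphi(y)=\frac{\cos Jy_1}{J\sqrt{a_1}},\qquad f=-L_0\varphi=\sqrt{a_1}\,J\cos Jy_1,\qquad L=L_0+2\sum_ia_i\partial_i(h\varphi)\,\partial_i.$$

*Step 1: the class and the coefficient.* The generator $L$ is reversible with density $\rho_J\propto e^{2h\varphi}$, which tends uniformly to one. Translation by $\pi$ in $y_1$ preserves $h\varphi$ and changes the sign of $f$, so $f$ is centered. Also,

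$$f=-L\varphi+G_J,\qquad G_J=2h\sin^2(Jy_1)+O(1/J).$$

Hence $X_t$ is the sum of $\int_0^tG_J(Y_s)\,ds$, a term $O(1/J)$, and a martingale whose bracket grows at rate at most $2$. For $t\le1$, this gives $\|X_t\|_{L_4}\le2\eta+12^{1/4}+o(1)\le3$. The system therefore belongs to $\mathcal B(d,K)$ for large $J$.

Up to a constant, $\Phi=\varphi+\Psi_J$, where $-L\Psi_J=G_J$. Now $\rho_JG_J\to h$ weakly in $L_2$, and hence strongly in the Sobolev space of order $-1$. The weak form of the equation gives $\nabla\Psi_J\to\nabla(-L_0)^{-1}h$ strongly in $L_2$. On the other hand, $\nabla\varphi\to0$ weakly, and $2a_1(\partial_1\varphi)^2$ has average one. Therefore

$$\sigma_J^2=2\sum_ia_i\rho_J\big((\partial_i\Phi)^2\big)\longrightarrow1+2\int_0^\infty\kappa.$$

*Step 2: the fast position stays hidden.* Let $\mathbb P_0$ be the law under which $Y$ is stationary with generator $L_0$. The path of $X$ is measurable with respect to $\mathcal X=\sigma(\cos JY_t^1:t\ge0)$.

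Lift $Y^1$ to $\mathbb R$. Let $\tau_0$ be its first visit to $(\pi/J)\mathbb Z$, and let $\tau_{i+1}$ be the first subsequent time at distance $\pi/J$ from $Y^1_{\tau_i}$. Changing the sign of the Brownian increments on $[\tau_i,\tau_{i+1}]$ preserves $\mathbb P_0$ and the path of $\cos JY^1$. It reverses only the $i$th step of the walk $(Y^1_{\tau_i})$. The steps of this walk are therefore independent of $\mathcal X$.

Let $\zeta$ be $Y_0^1$ rounded down to $(2\pi/J)\mathbb Z$. It is independent of $\mathcal X$ and the steps jointly. Define

$$\tilde Y^1_t=\zeta+Y^1_{\tau_{i(t)}}-Y^1_{\tau_0},\qquad i(t)=\lfloor t/\mathbb E_0(\tau_1-\tau_0)\rfloor,$$

and leave the other coordinates unchanged. Then $\tilde Y$ is independent of $\mathcal X$. By the law of large numbers $\tau_{i(t)}\to t$, so $\tilde Y_t-Y_t\to0$ in probability.

*Step 3: the likelihood.* Under $\mathbb P_0$, we have $X=X^\circ+O(1/J)$, where $X^\circ=\int\partial_1\varphi(Y)\,dY^1$ has bracket $\int(1-\cos2JY^1)\,dt$. By Fourier expansion, $\int_0^t\phi(Y_s)\cos(2JY_s^1)\,ds\to0$ in $L_2$ for smooth $\phi$. Consequently, $X$ converges weakly to Brownian motion. For the same reason, the Girsanov density of the stationary $L$-diffusion has the form

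$$\mathcal D_J=\exp\Big(\int_0^Th(Y)\,dX^\circ-\frac12\int_0^Th(Y)^2\,dt+o_{\mathbb P_0}(1)\Big).$$

Take a partition $(s_i)$ of $[0,T]$, containing the observation grid if $\delta>0$, and set

$$F(y,z)=\exp\sum_i\Big(h(y_{s_i})(z_{s_{i+1}}-z_{s_i})-\tfrac12h(y_{s_i})^2(s_{i+1}-s_i)\Big).$$

The variables $\mathcal D_J$ and $F(Y,X)$ are bounded in $L_2$ as $J\to\infty$, by a constant independent of the partition. Thus $\limsup_J\mathbb E_0|\mathcal D_J-F(Y,X)|$ tends to zero with the mesh.

For a fixed partition, $F(y,X)\le\exp\sum_i|X_{s_{i+1}}-X_{s_i}|$, which is also bounded in $L_2$. We may therefore replace $Y$ by $\tilde Y$ in $F$. With $\bar F(z)=\mathbb E_0F(Y,z)$, Step 2 shows that

$$\limsup_{J\to\infty}\mathbb E_0\big|\mathbb E_0[\mathcal D_J\mid\mathcal X]-\bar F(X)\big|\longrightarrow0\quad\text{as the mesh tends to zero}.\tag{5.1}$$

By Girsanov's theorem, the same functions $\bar F$ converge in $L_1$ of Wiener measure to the density of the law of $Z$.

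*Step 4: total variation.* We use the following case of [4, Theorem 1.1]. On $L_2(0,\pi)$ with Neumann conditions,

$$\|e^{t(\nu\partial^2+\mathrm ik\cos)}\|\le C\exp\big(-ct\min\{k^2/\nu,\sqrt{\nu|k|}\}\big),\qquad\nu>0,\ k\in\mathbb R.$$

Under $\mathbb P_0$, the process $\arccos(\cos JY^1)$ is a stationary reflected Brownian motion with $\nu=a_1J^2$. By the Feynman–Kac formula with $k=u_i\sqrt\nu$, the joint characteristic function of the increments of $X$ on the partition is bounded by

$$\prod_iC\exp\big(-c(s_{i+1}-s_i)\min\{u_i^2,|u_i|^{1/2}\}\big).$$

This bound is integrable and independent of $J$. Fourier inversion and Scheffé's lemma show that these increments converge in total variation to Brownian increments.

If $\delta>0$, it follows from (5.1) that the law of the observations converges in total variation to that of $Z$ on the grid. If $\delta=0$, the two approximating systems have the same $f$ and the same reference law $\mathbb P_0$. By (5.1), their distance is approximated by $\frac12\mathbb E_0|\bar F(X)-\bar F'(X)|$, so its upper limit is at most $1/2$.

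In either case, a large $J$ gives two reversible systems in $\mathcal B(d,K)$ whose observations are within distance $3/4$ and whose coefficients differ by $c\epsilon\sqrt H$. Le Cam's bound completes the proof. ∎

The systems in this proof have no uniform bound on $f$ or its derivatives. We therefore do not claim that Theorem 5.1 is optimal over its smaller class, where bounded variation and uniform smoothness are both imposed. Corollary 3.4 shows that logarithmic losses do occur for smooth bounded variation dynamics, at the price of one additional fast variable.
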